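\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A Short Proof of the VC Bound for Prediction Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rosenfeld, Mansour and Yom-Tov showed that if the threshold classes of a family of real functions have VC dimension $k$, then intervals with boundaries in that family have VC dimension at most $10k$ under the 0/1 loss. The known proof multiplies two growth functions, applies the Sauer--Shelah lemma to each, estimates a binomial sum, and solves a transcendental inequality.

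We replace these steps with one pigeonhole induction on words over three letters. The proof uses no outside results, and it improves the bound to $9k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A prediction interval is useful only if it keeps covering the true label on data that were not seen in training. Rosenfeld, Mansour and Yom-Tov \cite{RMY} obtain such a guarantee by treating coverage as a binary event and bounding the VC dimension of the resulting class. This bound is their main theorem, and it is the subject of this paper.

Let $\cB$ be a \emph{base class} of functions $b:\cX\to\R$. The class $\cF(\cB)$ consists of the predictors $f(x)=[b_\ell(x),b_u(x)]$ with $b_\ell,b_u\in\cB$. The boundaries may cross, and where they do the interval is empty. Three classes of binary functions on $\cX\times\R$ are involved:
\begin{align*}
\cL(\cF(\cB)) &= \{(x,y)\mapsto\ind{y\notin f(x)} : f\in\cF(\cB)\},\\
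\cH_\le(\cB) &= \{(x,y)\mapsto\ind{b(x)\le y} : b\in\cB\},\\
\cH_\ge(\cB) &= \{(x,y)\mapsto\ind{b(x)\ge y} : b\in\cB\}.
\end{align*}
The first is the \emph{loss class}, and the other two are the \emph{threshold classes}. A binary class \emph{shatters} a finite set if it realizes every 0/1 assignment on it, and its VC dimension is the supremum of the sizes of the sets it shatters. The theorem of \cite{RMY} states that if the threshold classes have VC dimension $k$, then the loss class has VC dimension at most $10k$.

Our aim is to prove this directly from the definitions. We describe a predictor by a word that records, for each sample point, whether the label is covered, too high, or too low. A shattered sample of size $m$ gives at least $2^m$ words. We then delete the points one at a time. At each deletion, either we keep three quarters of the words, or we keep one eighth of them and gain a shattered point for one of the threshold classes. The second case can occur at most $2k$ times, and a single word remains at the end. This forces $m\le 9k$.

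Sec.~\ref{sec:related} describes earlier proofs and the ideas we borrow, and Sec.~\ref{sec:reading} addresses an ambiguity in the original statement. The proof consists of the encoding in Sec.~\ref{sec:method} and the induction in Sec.~\ref{sec:theory}. Sec.~\ref{sec:discussion} compares it with the standard argument.

\section{Related Work}\label{sec:related}

A label is covered when it passes two threshold tests, so the theorem concerns pairwise intersections of two VC classes. The usual approach counts the assignments of each class separately. If $m$ points are shattered, the Sauer--Shelah lemma \cite{Sauer,Shelah,VC} and an estimate of the binomial sum give, for $m\ge k\ge1$,
\begin{equation}\label{eq:standard}
2^m\le\Bigg(\sum_{i=0}^k\binom mi\Bigg)^2\le\Big(\frac{em}{k}\Big)^{2k},
\end{equation}
which is then solved for $m$. This is the proof in \cite{RMY}. The multiplication of growth functions goes back at least to Dudley \cite{Dudley78}. Explicit constants were derived from it by Blumer et al.\ \cite{BEHW} and by van der Vaart and Wellner \cite{VW}. Later analyses of prediction intervals \cite{Bai,Chen} quote such bounds for unions and intersections. All the earlier proofs that we know follow this route.

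Our argument has several classical ingredients. Deleting a coordinate and counting the words that merge is the step in the usual inductive proof of the Sauer--Shelah lemma. Versions of that lemma for larger alphabets were given by Karpovsky and Milman \cite{KM}, Alon \cite{Alon}, Haussler and Long \cite{HL}, and recently Hanneke et al.\ \cite{HMMS}. Lemma~\ref{lem:words} below belongs to this family, and is closest to \cite{HL}. Our notion of shattering is an instance of the $\Psi$-shattering of Ben-David et al.\ \cite{BCHL}, and our fixed proportions play the role of the geometric weights commonly used to estimate binomial sums. What we add is the encoding that lets one such induction handle both boundaries and end directly in a linear bound on $m$.

\section{Threshold as Input vs.\ Parameter}\label{sec:reading}

In \cite{RMY} a threshold function is written as $\ind{b(x)\le\theta}$, and the role of $\theta$ is left open. The proof there substitutes the label $y$ for $\theta$ and counts assignments on pairs $(x,y)$. We have therefore made the threshold part of the input. With this reading, $k$ is the usual pseudo-dimension of $\cB$. For affine functions on $\R^d$ it equals $d+1$, the value used in \cite{RMY}.

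One could instead regard $\theta$ as a constant, or as a parameter of a classifier on $\cX$. Chen et al.\ \cite{Chen} observed, citing Dudley \cite{Dudley87}, that the statement is then false. Monotone functions give a familiar example. Let $\cB$ consist of all nondecreasing and all nonincreasing functions on $\R$. For either direction of the inequality, the threshold sets are the half-lines, $\emptyset$ and $\R$, a class of VC dimension $2$. Yet the loss class shatters $(1,1),\dots,(m,m)$ for every $m$. Indeed, take $b_\ell=0$, and note that any choice of values $b_u(i)\in\{i-\frac12,\,i\}$ extends to a nondecreasing function.

The definitions in Sec.~\ref{sec:intro} are thus the ones the theorem requires. For convenience, \cite{RMY} also identifies the two threshold classes. We assume only that each has VC dimension at most $k$.

\section{Method}\label{sec:method}

\subsection{Outcome Words}

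Fix points $(x_1,y_1),\dots,(x_m,y_m)$. The \emph{outcome word} of a predictor $f=[b_\ell,b_u]$ is the word $w\in\{0,1,2\}^m$ given by
\begin{equation}\label{eq:word}
w_i=\begin{cases}
2 & \text{if } y_i<b_\ell(x_i),\\
1 & \text{if } y_i\ge b_\ell(x_i) \text{ and } y_i>b_u(x_i),\\
0 & \text{if } y_i\ge b_\ell(x_i) \text{ and } y_i\le b_u(x_i).
\end{cases}
\end{equation}
Exactly one case applies, even if the boundaries cross. The loss of $f$ at the $i$th point is zero precisely when $w_i=0$.

\subsection{Shattering with a Letter}

Let $W\subseteq\{0,1,2\}^m$ and $s\in\{1,2\}$. We say that $W$ \emph{$s$-shatters} a set $I\subseteq\{1,\dots,m\}$ if for every $J\subseteq I$ there is a word $w\in W$ with
\[
w_i=s\quad\text{for } i\in J,\qquad w_i<s\quad\text{for } i\in I\setminus J.
\]

Suppose that $W$ consists of outcome words. In Eq.~\eqref{eq:word}, the test $b_\ell(x_i)\le y_i$ fails when $w_i=2$ and holds when $w_i<2$. Likewise, the test $b_u(x_i)\ge y_i$ fails when $w_i=1$ and holds when $w_i<1$. So the points indexed by a $2$-shattered set are shattered by $\cH_\le(\cB)$, and those indexed by a $1$-shattered set are shattered by $\cH_\ge(\cB)$.

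\section{Theoretical Analysis}\label{sec:theory}

We first show that a large set of words shatters many coordinates, and then apply this to outcome words.

\subsection{Counting Words}

\begin{lemma}\label{lem:words}
Every nonempty $W\subseteq\{0,1,2\}^m$ has a $1$-shattered set $I_1$ and a $2$-shattered set $I_2$ such that
\[
|W|\le(4/3)^m\cdot 6^{|I_1|+|I_2|}.
\]
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$ we have $|W|=1$, and we take $I_1=I_2=\emptyset$.

For $m\ge1$, let $W_0$ be the set of prefixes of length $m-1$ of the words in $W$. For $s\in\{1,2\}$, let $W_s$ be the set of those prefixes that can be completed to a word of $W$ both by the letter $s$ and by some smaller letter. Each prefix is counted in $W_0$ for its smallest completing letter, and in $W_s$ for every further completing letter $s$. Hence
\[
|W|=|W_0|+|W_1|+|W_2|.
\]
Since these three sets consist of prefixes, whatever one of them $1$-shatters or $2$-shatters is shattered in the same sense by $W$. As $\frac34+\frac18+\frac18=1$, one of the following cases holds.

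\emph{Case 1: $|W|\le\frac43|W_0|$.} The sets $I_1,I_2$ given by induction for $W_0$ work for $W$.

\emph{Case 2: $|W|\le 8|W_s|$ for some $s\in\{1,2\}$.} Take the sets $I_1,I_2$ given by induction for $W_s$, and add $m$ to $I_s$. The enlarged set is $s$-shattered by $W$, because every word of $W_s$ can be completed by $s$ or by a smaller letter, as we choose. Adding one coordinate and one shattered point multiplies the bound by $\frac43\cdot6=8$, as required.
\end{proof}

\subsection{VC Dimension}

\begin{theorem}\label{thm:main}
If $\cH_\le(\cB)$ and $\cH_\ge(\cB)$ both have VC dimension at most $k$, then $\cL(\cF(\cB))$ has VC dimension at most $9k$.
\end{theorem}

\begin{proof}
Suppose the loss class shatters $m$ points, and let $W$ be the set of all outcome words on them. A word determines the losses, so $|W|\ge2^m$. By Sec.~\ref{sec:method}, the sets $I_1,I_2$ of Lemma~\ref{lem:words} have at most $k$ elements each. Thus $2^m\le(4/3)^m\,6^{2k}$, that is,
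\[
(3/2)^m\le36^k.
\]
Since $36<19683/512=(3/2)^9$, we get $m\le9k$.
\end{proof}

The learning guarantee of \cite{RMY} follows in the usual way, under the customary measurability assumptions. Fix $\epsilon,\delta\in(0,1)$. By the uniform convergence theorem \cite{VC}, there is a sample size $n(d)$ with the following property. For every distribution and every binary class of VC dimension at most $d$, an i.i.d.\ sample of size at least $n(d)$ has, with probability at least $1-\delta$, all empirical means within $\epsilon$ of their expectations. Applying this to the loss class gives:

\begin{corollary}
Let $\cB$ be as in Theorem~\ref{thm:main}, and draw $m\ge n(9k)$ independent pairs from a distribution $D$. With probability at least $1-\delta$, every $f\in\cF(\cB)$ satisfies
\[
\mathbb{P}_{(x,y)\sim D}\,[\,y\notin f(x)\,]\le\frac1m\sum_{i=1}^m\ind{y_i\notin f(x_i)}+\epsilon.
\]
\end{corollary}

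\section{Discussion}\label{sec:discussion}

The standard argument is brief on the page because it quotes the Sauer--Shelah lemma and the binomial estimate. Written out in full, it needs a proof of that lemma, the product bound, the estimate, and the solution of Eq.~\eqref{eq:standard}, in which $m$ appears on both sides. Our proof keeps one induction of the kind that proves the Sauer--Shelah lemma. In place of the other three steps it has the encoding in Eq.~\eqref{eq:word} and a comparison of two rational numbers.

The encoding also accounts for the better constant. Counting the two boundaries separately allows four outcomes at each point, whereas we use three. No sharper estimate of the sum in Eq.~\eqref{eq:standard} would give $9k$ for all $k$. To see this, note that $\binom{9k}{k}8^{8k}$ is the largest of the $9k+1$ terms in the expansion of $(1+8)^{9k}$, and that $9^9/8^8>23$. For large $k$ we therefore have
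\[
\binom{9k}{k}^2\ge\frac{529^k}{(9k+1)^2}>2\cdot512^k=2^{9k+1},
\]
so the first inequality in Eq.~\eqref{eq:standard} still holds at $m=9k+1$. We do not claim that the constant $9$ is optimal.

\end{document}
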